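\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EW}{\mathbb{E}_{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hU}{\hat{U}}

\title{Joint Normality of Chatterjee's Correlations:\\ A Short Proof by Transpositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{FL}: Chatterjee's correlations between the coordinates of two independent random vectors are asymptotically independent normals, provided that the orderings used to sort the data share few adjacent pairs. The proof exchanges two observations to obtain a differential equation for the characteristic function, and then identifies the coefficient of that equation by a law of large numbers. It uses no H\'ajek representation, no concentration inequality, and no existing central limit theorem. The same argument gives asymptotic independence from asymptotically linear estimators without an eighth-moment condition.
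\end{abstract}

\section{Introduction}

The rank correlation of \citet{C21} is a convenient basis for inference under an independence restriction. \citet{FL}, henceforth FL, invert $K$ such statistics to build a confidence set for demand parameters, from which they bound individual welfare losses. Coverage rests on their main result, Theorem 3.1. It states that the $K$ statistics are asymptotically independent normals, although the unobservables may be strongly dependent and the instruments arbitrarily so. This paper gives an elementary proof of that theorem under the same assumptions.

The original proof has four parts. A H\'ajek representation quoted from \citet{A95} replaces the ranks by independent uniform variables. McDiarmid's inequality controls the overlap between the orderings. A five-term covariance expansion is shown to cancel. Finally, an interaction graph and an extension of it are constructed and verified, so that the central limit theorem of \citet{C08} applies.

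Our proof postpones the replacement of the ranks until it is easy. Each normalized rank is at distance of order $n^{-1/2}$ from its uniform counterpart. In a sum of $n$ terms divided by $\sqrt n$, such errors are negligible only if they cancel, and proving this cancellation is the work in a H\'ajek representation. In an \emph{average}, the triangle inequality suffices. We therefore keep the ranks and first exchange two observations. This gives the characteristic function an approximate differential equation whose coefficient is an average. Only in that average do we replace the ranks, and its limit can then be read off from an orthogonality relation. Each of the two steps is one short lemma.

The argument draws on two bodies of work. The first concerns the null distribution of Chatterjee's statistic. For $K=1$, normality goes back to \citet{CBL93}, who treat the cyclic form of the statistic by the method of moments, and to \citet{A95}. \citet{DGS20} prove a H\'ajek representation and a central limit theorem for graph-based versions. \citet{Z23} and \citet[Proposition 2.4]{DHY25} obtain joint limits for mutually independent variables by the method of \citet{C08}. The closest result besides FL is Theorem 5 of \citet{CGZ26}, a joint limit for one response variable on several regular graphs. They use regularity to remove the linear part of the kernel, as we do with cycles, and they express the covariances through shared edges. They then apply a martingale central limit theorem. Their setting corresponds to the case of a single instrument.

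The second is Stein's method for random permutations. The use of transpositions is due to Stein; see \citet{S86}. Pairing one summand with a transposition, as in our Lemma \ref{lem.swap}, follows a coupling for Hoeffding's combinatorial statistic described by \citet[Section 4.1]{CR10}. The differential equation for the characteristic function is the device of \citet{T80}, and our kernel is a projection in the sense of \citet{H48}. \citet{CZL96} apply Stein's method to the scalar statistic, while \citet{BE86}, \citet{ZBCL97} and \citet{LSX26} study general doubly indexed permutation statistics. None of these tools is ours. The contribution is to combine them, in the order described above, into a short proof of the joint limit. No theorem from these papers is used.

Section \ref{sec.results} states the assumptions and results, and Section \ref{sec.conclusion} concludes. Appendix \ref{sec.proofs} contains the complete proofs.

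\section{Chatterjee's Correlations under Independence}\label{sec.results}

\subsection{The Correlation Coefficients}

Fix $K\geq 1$. The sample consists of vectors $\bm W_i=(W_{1,i},\ldots,W_{K,i})'$ and $\bm Z_i=(Z_{1,i},\ldots,Z_{K,i})'$ for $i=1,\ldots,n$. In FL these are preference shocks and instruments, but the demand model plays no role here. Let $\pi_k(i)$ be the rank of $W_{k,i}$ among $W_{k,1},\ldots,W_{k,n}$. List the observations in increasing order of $W_{k,i}$, and let $r_{k,1},\ldots,r_{k,n}$ be the ranks of the $Z_{k,i}$ in that order. Define
\begin{equation}\label{eq.xi}
\xi_n^{(k)}\coloneqq 1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|r_{k,i+1}-r_{k,i}|,
\qquad
\bm\xi_n\coloneqq\big(\xi_n^{(1)},\ldots,\xi_n^{(K)}\big)'.
\end{equation}

\subsection{The Joint Limit}

We work under Assumptions 1--3 of FL.

\begin{assum}\label{a.iid}
The pairs $(\bm W_i,\bm Z_i)$ are independent copies of a pair $(\bm W,\bm Z)$.
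\end{assum}

\begin{assum}\label{a.ind}
i) Every coordinate of $\bm W$ and of $\bm Z$ has a continuous distribution function. ii) $\bm W$ is independent of $\bm Z$.
\end{assum}

Ties therefore have probability zero. No joint density is required, so some or all coordinates of $\bm Z$ may coincide.

\begin{assum}\label{a.adj}
For $k\neq m$ and $i\neq j$,
\[
\Pr\big(|\pi_k(i)-\pi_k(j)|=|\pi_m(i)-\pi_m(j)|=1\big)=o(1/n).
\]
\end{assum}

By exchangeability, this probability is the same for all pairs $i\neq j$.

\begin{thm}[FL, Theorem 3.1]\label{thm.main}
If Assumptions \ref{a.iid}--\ref{a.adj} hold, then
\[
\sqrt{n/0.4}\;\bm\xi_n\overset{d}{\to}\mathcal N(\bm 0,I_K).
\]
\end{thm}

As FL observe, Assumption \ref{a.adj} serves only to make the covariance matrix diagonal. Remark \ref{rem.general} gives the covariance without it.

\subsection{Independence from Estimators}

To intersect two confidence sets, FL also need the joint limit of $\bm\xi_n$ and an estimator $\hat{\bm\theta}$ of a parameter $\bm\theta\in\mathbb R^K$. Write $\widetilde{\bm W}_i\coloneqq\bm W_i-\E\bm W_i$.

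\begin{assum}\label{a.lin}
For some functions $\omega_i:\mathbb R^K\to\mathbb R^{K\times K}$,
\[
\sqrt n(\hat{\bm\theta}-\bm\theta)=\frac1{\sqrt n}\sum_{i=1}^n\omega_i(\bm Z_i)\widetilde{\bm W}_i+o_p(1),
\]
and the variance of the first term on the right converges to a matrix $\Sigma$.
\end{assum}

\begin{thm}\label{thm.est}
If Assumptions \ref{a.iid}--\ref{a.lin} hold and $\sqrt n(\hat{\bm\theta}-\bm\theta)\overset{d}{\to}\mathcal N(\bm 0,\Sigma)$, then
\[
\sqrt n\begin{pmatrix}\bm\xi_n/\sqrt{0.4}\\ \hat{\bm\theta}-\bm\theta\end{pmatrix}
\overset{d}{\to}
\mathcal N\left(\bm 0,\begin{pmatrix}I_K&\bm 0\\ \bm 0&\Sigma\end{pmatrix}\right).
\]
\end{thm}

\begin{remark}
This contains Theorem 3.2 of FL. They assume a bound on the eighth moments of the summands, which their proof uses uniformly in $i$. Normality of $\hat{\bm\theta}$ then follows from Lyapunov's theorem. If $\omega_i$ does not depend on $i$, it follows from Assumption \ref{a.lin} and the classical central limit theorem, so second moments suffice.
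\end{remark}

\section{Conclusion}\label{sec.conclusion}

Both limit theorems behind the confidence sets of FL follow from one transposition identity and a law of large numbers. The proof also explains the diagonal covariance. After centering, terms attached to different pairs of observations are orthogonal, whatever the dependence among the instruments. Two statistics can thus be correlated in the limit only through pairs that are adjacent in both orderings, and Assumption \ref{a.adj} makes such pairs rare.

\appendix
\section{Proofs}\label{sec.proofs}

\subsection{Proof of Theorem \ref{thm.main}}\label{sec.pf1}

Let $n\geq3$, fix $\bm c\in\mathbb R^K$, and put $\sigma^2\coloneqq0.4\|\bm c\|^2$. The constants in $O(\cdot)$ are nonrandom and depend only on $K$ and $\bm c$. Write $\EW$ for expectation given $\bm W_1,\ldots,\bm W_n$. Under this conditioning the $\bm Z_j$ remain i.i.d.

Let $\hU_{k,j}$ be the rank of $Z_{k,j}$ divided by $n$, and let $U_{k,j}\coloneqq F_{Z_k}(Z_{k,j})$, which is uniform on $[0,1]$. Given $U_{k,j}$, the count $n\hU_{k,j}-1$ is binomial with parameters $n-1$ and $U_{k,j}$. Hence
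\begin{equation}\label{eq.close}
\EW(\hU_{k,j}-U_{k,j})^2\leq 1/n.
\end{equation}

Close each ordering into a cycle: let $s_k(j)$ be the index that follows $j$ in the ordering $\pi_k$, the last index being followed by the first. Let $B_j$ consist of $j$ and its neighbors $s_k(j),s_k^{-1}(j)$ for $k=1,\ldots,K$. Since $|B_j|\leq2K+1$ and being neighbors is a symmetric relation, each $B_j$ meets $B_l$ for only $O(1)$ indices $l$.

On $[0,1]^2$, define the symmetric Lipschitz kernel
\[
h(u,v)\coloneqq2-3|u-v|-3u(1-u)-3v(1-v).
\]
From $\int_0^1|u-v|\,du=\frac12-v(1-v)$ we obtain, in turn,
\begin{equation}\label{eq.kernel}
\int_0^1h(u,v)\,du=0,
\qquad
\iint h^2=-3\iint|u-v|\,h=-3\Big(\frac23-\frac12-\frac3{10}\Big)=0.4.
\end{equation}
Set
\[
X_j\coloneqq\sum_{k=1}^Kc_k\,h\big(\hU_{k,j},\hU_{k,s_k(j)}\big),
\qquad
T\coloneqq\sum_{j=1}^nX_j.
\]
By \eqref{eq.xi}, $3\sum_j|\hU_{k,j}-\hU_{k,s_k(j)}|=n(1-\xi_n^{(k)})+O(1)$. Also, $6\sum_j\hU_{k,j}(1-\hU_{k,j})=n-1/n$. As $s_k$ is a permutation, it follows that
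\begin{equation}\label{eq.T}
T=n\,\bm c'\bm\xi_n+O(1).
\end{equation}

For a function $Q$ of the sample, let $Q^{jl}$ be its value after the vectors $\bm Z_j$ and $\bm Z_l$ are exchanged, all the $\bm W$s staying in place. The exchange swaps $\hU_{k,j}$ with $\hU_{k,l}$ for every $k$ and leaves the other ranks unchanged. It therefore alters at most $4K$ kernel terms of $T$, so
\[
\Delta_{jl}\coloneqq T-T^{jl}=O(1).
\]

\begin{lem}[Transposition Identity]\label{lem.swap}
Under Assumptions \ref{a.iid} and \ref{a.ind}, every complex-valued function $Q$ of the sample with $|Q|\leq1$ satisfies
\[
\E[TQ]=\frac1n\sum_{j,l=1}^n\E\big[X_j(Q-Q^{jl})\big]+O(1).
\]
\end{lem}

\begin{proof}
It suffices to show that $\sum_l\EW[X_jQ^{jl}]=O(1)$ for each $j$. Fix $k$ and let $a=s_k(j)$. The exchange preserves the conditional law of the sample, so for $l\neq a$,
\[
\EW\big[h(\hU_{k,j},\hU_{k,a})\,Q^{jl}\big]=\EW\big[h(\hU_{k,l},\hU_{k,a})\,Q\big].
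\]
For $l=a$ both sides are $O(1)$. Summing over $l$ gives
\[
\sum_{l=1}^n\EW\big[h(\hU_{k,j},\hU_{k,a})\,Q^{jl}\big]
=\EW\Big[Q\sum_{r=1}^nh\big(r/n,\hU_{k,a}\big)\Big]+O(1).
\]
The inner sum is $n$ times a Riemann sum of a Lipschitz function with integral zero, so it is $O(1)$. Multiply by $c_k$ and sum over $k$.
\end{proof}

\begin{lem}[Law of Large Numbers]\label{lem.lln}
Let $V\coloneqq n^{-2}\sum_{j,l}X_j\Delta_{jl}$. Under Assumptions \ref{a.iid}--\ref{a.adj}, $\E|V-\sigma^2|\to0$.
\end{lem}

\begin{proof}
A star will indicate that every $\hU$ has been replaced by the corresponding $U$.

\textit{Step 1: fluctuations.} Given the $\bm W$s, the summand $X_j\Delta_{jl}$ is a function of the $O(1)$ variables $\hU_{k,a}$ with $a\in B_j\cup B_l$. Its size and Lipschitz constant are $O(1)$. Thus $\E|V-V^*|=O(n^{-1/2})$ by \eqref{eq.close}. The summands of $V^*$ indexed by $(j,l)$ and $(j',l')$ are conditionally independent unless $B_j\cup B_l$ meets $B_{j'}\cup B_{l'}$, which happens for $O(n^3)$ quadruples. The conditional variance of $V^*$ is therefore $O(1/n)$, and
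\begin{equation}\label{eq.fluct}
\E|V-\EW V^*|=O(n^{-1/2}).
\end{equation}

\textit{Step 2: the mean.} If $\{a,b\}$ and $\{a',b'\}$ are different two-element sets, then for all $k$ and $m$,
\begin{equation}\label{eq.orth}
\EW\big[h(U_{k,a},U_{k,b})\,h(U_{m,a'},U_{m,b'})\big]=0.
\end{equation}
Indeed, one of $\bm Z_a,\bm Z_b$ occurs only in the first factor, and integrating it out gives zero by \eqref{eq.kernel}.

Suppose that $B_j\cap B_l=\emptyset$. The terms of $X_j^*$ pair $j$ with members of $B_j$, while the terms of $(T^*)^{jl}$ pair $j$ only with members of $B_l$. So $\EW[X_j^*(T^*)^{jl}]=0$ by \eqref{eq.orth}, that is, $\EW[X_j^*\Delta_{jl}^*]=\EW[X_j^*T^*]$. For the remaining $O(n)$ pairs $(j,l)$, both of these expectations are $O(1)$, the second by \eqref{eq.orth}. Hence
\begin{equation}\label{eq.mean}
\EW V^*=\frac1n\sum_{j=1}^n\EW[X_j^*T^*]+O(1/n).
\end{equation}

If the $2K$ neighbors of $j$ are distinct, each term of $X_j^*$ is orthogonal to every other term of $T^*$, and so $\EW[X_j^*T^*]=\sigma^2$ by \eqref{eq.kernel}. If they are not distinct, then either $j$ is first or last in some ordering, or some index is adjacent to $j$ in two orderings. By Assumption \ref{a.adj}, this has probability at most $2K/n+K^2n\cdot o(1/n)=o(1)$. The summands in \eqref{eq.mean} are bounded, so $\E|\EW V^*-\sigma^2|\to0$. Combine this with \eqref{eq.fluct}.
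\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
For $t\in[0,1]$, let $Q\coloneqq\exp(\ii tT/\sqrt n)$ and $\phi_n(t)\coloneqq\E Q$. Since $|1-e^{-\ii x}-\ii x|\leq x^2/2$ for real $x$,
\[
Q-Q^{jl}=Q\big(1-e^{-\ii t\Delta_{jl}/\sqrt n}\big)=\frac{\ii t}{\sqrt n}\,\Delta_{jl}\,Q+O(1/n).
\]
Lemma \ref{lem.swap} and then Lemma \ref{lem.lln} give, uniformly in $t\in[0,1]$,
\[
\phi_n'(t)=\frac{\ii}{\sqrt n}\E[TQ]=-t\,\E[VQ]+O(n^{-1/2})=-\sigma^2t\,\phi_n(t)+o(1).
\]
The derivative of $e^{\sigma^2t^2/2}\phi_n(t)$ thus tends to zero uniformly on $[0,1]$, so
\begin{equation}\label{eq.solve}
\phi_n(1)=e^{-\sigma^2/2}\phi_n(0)+o(1).
\end{equation}
Since $\phi_n(0)=1$, equation \eqref{eq.T} yields $\E\exp(\ii\sqrt n\,\bm c'\bm\xi_n)\to\exp(-0.4\|\bm c\|^2/2)$ for every $\bm c$. L\'evy's continuity theorem completes the proof.
\end{proof}

\begin{remark}\label{rem.general}
Assumption \ref{a.adj} was used only after \eqref{eq.mean}. To see what happens without it, let $M_{km}$ count the unordered pairs that are neighbors in both cycle $k$ and cycle $m$, and let $\gamma_{km}\coloneqq\E[h(U_{k,1},U_{k,2})h(U_{m,1},U_{m,2})]$. By \eqref{eq.orth} and \eqref{eq.mean},
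\[
\EW V^*=\sum_{k,m}c_kc_m\gamma_{km}M_{km}/n+O(1/n).
\]
Changing one $\bm W_j$ changes $M_{km}$ by $O(1)$. A function of $n$ independent variables with this property has variance $O(n)$, by the Efron--Stein inequality. Hence $\E|V-\bm c'\Gamma_n\bm c|\to0$ for the bounded matrices $\Gamma_n\coloneqq(\gamma_{km}\E M_{km}/n)_{k,m}$. The proof above then gives $\sqrt n\,\bm\xi_n\overset{d}{\to}\mathcal N(\bm 0,\Gamma)$ along any subsequence on which $\Gamma_n\to\Gamma$. The next proof carries over in the same way.
\end{remark}

\subsection{Proof of Theorem \ref{thm.est}}

Keep the notation of Appendix \ref{sec.pf1}, fix $\bm d\in\mathbb R^K$, and define
\[
\psi_j\coloneqq\bm d'\omega_j(\bm Z_j)\widetilde{\bm W}_j,\qquad
L\coloneqq\sum_{j=1}^n\psi_j,\qquad
D_{jl}\coloneqq L-L^{jl},\qquad
\beta_j\coloneqq\EW\psi_j^2.
\]
The $\psi_j$ are independent with mean zero, so Assumption \ref{a.lin} gives $\sum_j\E\beta_j=O(n)$. From here on, constants may also depend on this bound. Given the $\bm W$s, the variable $D_{jl}=\psi_j+\psi_l-\psi_j^{jl}-\psi_l^{jl}$ depends only on $\bm Z_j$ and $\bm Z_l$. Since the exchange preserves the conditional law,
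\begin{equation}\label{eq.D}
\EW D_{jl}^2\leq8(\beta_j+\beta_l),
\qquad\text{and hence}\qquad
\frac1{n^2}\sum_{j,l}\E D_{jl}^2=O(1).
\end{equation}

\begin{lem}\label{lem.cross}
Let $H\coloneqq n^{-2}\sum_{j,l}X_jD_{jl}$. Under Assumptions \ref{a.iid}, \ref{a.ind} and \ref{a.lin}, $\E|H|=O(n^{-1/2})$.
\end{lem}

\begin{proof}
By \eqref{eq.close}, \eqref{eq.D} and the Cauchy--Schwarz inequality, $\E|H-H^*|=O(n^{-1/2})$. Expand $n^4(H^*)^2$ into the products $X_j^*D_{jl}X_{j'}^*D_{j'l'}$. If $B_j$ is disjoint from $B_l\cup B_{j'}\cup B_{l'}$, the last three factors involve none of the vectors $\bm Z_{s_k(j)}$. Integrating out $\bm Z_{s_k(j)}$ in the $k$th term of $X_j^*$ then shows that the product has conditional mean zero.

By \eqref{eq.D}, each remaining product has conditional mean $O(\beta_j+\beta_l+\beta_{j'}+\beta_{l'})$. When any one of the four indices is fixed, there are $O(n^2)$ such products. Thus $\EW(H^*)^2=O(n^{-2}\sum_j\beta_j)$, and $\E(H^*)^2=O(1/n)$.
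\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.est}]
For $t\in[0,1]$, now let $Q\coloneqq\exp(\ii(tT+L)/\sqrt n)$ and $\phi_n(t)\coloneqq\E Q$. The same expansion as before gives
\[
Q-Q^{jl}=\frac{\ii}{\sqrt n}(t\Delta_{jl}+D_{jl})\,Q+O\big((1+D_{jl}^2)/n\big).
\]
By Lemma \ref{lem.swap} and \eqref{eq.D}, followed by Lemmas \ref{lem.lln} and \ref{lem.cross},
\[
\phi_n'(t)=-\E[(tV+H)Q]+O(n^{-1/2})=-\sigma^2t\,\phi_n(t)+o(1)
\]
uniformly in $t$. So \eqref{eq.solve} holds again. Because $L/\sqrt n=\sqrt n\,\bm d'(\hat{\bm\theta}-\bm\theta)+o_p(1)$, we now have $\phi_n(0)\to\exp(-\bm d'\Sigma\bm d/2)$. Together with \eqref{eq.T}, this yields
\[
\E\exp\big(\ii\sqrt n\,\bm c'\bm\xi_n+\ii\sqrt n\,\bm d'(\hat{\bm\theta}-\bm\theta)\big)
\to\exp\big(-(0.4\|\bm c\|^2+\bm d'\Sigma\bm d)/2\big)
\]
for all $\bm c$ and $\bm d$. The theorem follows from L\'evy's continuity theorem.
\end{proof}

\end{document}
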